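# A Square-Root Law for Policy Identification Against Strongly-Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study policy identification in a tabular Markov decision process (MDP) when episodes are collected in stages and a strongly-adaptive adversary, having seen a whole stage, rewrites an $\epsilon$-fraction of its trajectories. For $S$ states, $A$ actions, horizon $H$ and values in $[0,1]$, we prove that the best expected suboptimality achievable with $R$ stages is**

$$\min\left\{1,\ \epsilon\sqrt{\frac{SAH}{\log R}},\ \frac{\epsilon SH}{\log R}\right\},$$

**up to factors polylogarithmic in $SAH/\epsilon$. This holds when $\epsilon\le 1/4$, $S\ge4$, $A\ge2$, $H\ge4\lceil\log_A S\rceil+4$, every stage has at least $4SH/\epsilon$ episodes, and $R$ lies between a fixed polynomial in $SAH/\epsilon$ and $2^{SH}$. On the negative side, constant corruption can force exponentially many stages at constant horizon, where polynomially many episodes suffice against random contamination. On the positive side, an elimination algorithm attains the rate without coverage assumptions and learns the trajectory distribution of every policy to the same accuracy. It is not computationally efficient. A simpler polynomial-time algorithm has suboptimality $O(\epsilon H^2\sqrt{SA})$.**

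***Index Terms*—Reinforcement learning, best policy identification, strongly-adaptive adversaries, robust statistics.**

## I. Introduction

A learner that delegates its experiments to many servers works in stages. It sends out a batch of requests, waits for the reports, and then plans the next batch. Sridhar and Devadas [1] introduced an adversary for this setting. It sees all requests and outcomes of a stage and then rewrites an $\epsilon$-fraction of the outcomes. They studied best arm identification and showed that, when a stage samples all arms in contention, the adversary can hide the best arms by concentrating its budget on them.

In a bandit, this attack can be avoided at the cost of communication. A learner that is free to give each arm its own stage estimates every bounded mean to within $O(\epsilon)$. This raises the question of whether strong adaptivity is a real obstacle to learning, or one that a moderate number of extra stages always removes.

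We answer this question for tabular MDPs, where a single policy can still be evaluated to within $O(\epsilon)$ in one stage. Write

$$d=SAH,\qquad \rho(L)=\min\left\{\sqrt{d/L},\ SH/L\right\}.$$

Under the conditions in the abstract, the optimal suboptimality with $R$ stages is $\min\{1,\epsilon\rho(\log R)\}$, up to polylogarithmic factors (Theorem 4). Suppose that $A\le SH$. With polynomially many stages, the largest tolerable corruption is then about $1/\sqrt{SAH}$. Additional stages help, but only through $\log R$.

### A. Related Work

*a) Contaminated Bandits:* Altschuler et al. [2] and Mukherjee et al. [3] study best arm identification when each pull is corrupted with probability $\epsilon$. We call the adversary a *Huber adversary* if the corrupted samples are selected independently of their values. The *malicious* adversary of [2] may correlate the selection with the values. The per-stage budget that we use is due to [1].

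*b) Corrupted Reinforcement Learning:* Lykouris et al. [4] and Wei et al. [5] bound regret in terms of a total corruption budget. For a corrupted fraction $\epsilon$, the tabular bound in [5] gives suboptimality of order $\epsilon SA\cdot\mathrm{poly}(H)$. An adversary that sees the actions and can spend a total budget at any time forces a linear dependence on dimension [6]. Our improvement to a square root relies on the budget being per stage.

Zhang et al. [7] prove an $\Omega(\epsilon)$ lower bound and obtain dimension-free guarantees given an exploratory reset distribution. In [8] they prove a dimension-dependent lower bound for offline learning and ask whether $\Omega(\epsilon)$ is tight online. Our lower bound shows that even a per-stage budget does not make it tight for polynomially many large stages. Maity and Mitra [9] treat Huber contamination of individual transitions in Q-learning.

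*c) Misspecification:* The closest known rate is $\epsilon\sqrt{d/\log R}$ for misspecified linear bandits with $R$ queries, due to Du et al. [10] and Lattimore et al. [11]. Their lower bounds use exponentially many nearly orthogonal feature vectors, and the upper bound of [11] uses an optimal design for known features. Square-root amplification, with additional factors of $H$, also appears in upper bounds for misspecified reinforcement learning [12], [13]. We therefore do not regard the exponent $1/2$ in an upper bound as new by itself. Chen and Rakhlin [14] give general complexity measures for robust and query-based decision making.

*d) Comparison to Prior Results:* Our lower bound holds in an exactly specified tabular MDP. Our upper bound matches it simultaneously in $S$, $A$, $H$ and $R$. The algorithm does not know the transitions, so it cannot compute a design for the true MDP. It must also avoid adding up an error of $\epsilon$ at each of the $H$ steps.

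Several tools are borrowed. The lower bound follows the pattern of statistical query arguments [15]. Lemma 2 is a version, for nonnegative vectors, of known approximations of convex bodies [16] and of set functions [17]. Lemma 3 is a stopping-time argument in the style of Burkholder [18]. Algorithm 3 combines the halving principle [19] with Scheffé tests [20].

### B. Paper Overview

Section II defines the model and gives a naïve algorithm that succeeds against a Huber adversary. Section III proves the lower bound. Section IV gives a simple polynomial-time algorithm and then an algorithm with the optimal rate. Section V discusses what remains open. The lemmas are proved in the appendices.

## II. Model and Preliminaries

### A. Strongly-Adaptive Adversarial Policy Identification

The MDP has $S$ states, $A$ actions, horizon $H$ and a fixed initial state. We call $e=(h,s,a)$ a **pair**, meaning state $s$ and action $a$ at step $h$. There are $d=SAH$ pairs. At pair $e$, an **outcome** $o=(r,s')\in\{0,1\}\times[S]$, consisting of a reward and a next state, is drawn from an unknown distribution $P_e$. We call $P=(P_e)$ a **kernel**. Rewards in $[0,1]$ reduce to this case by randomized rounding.

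A trajectory $\tau=(e_1,o_1,\dots,e_H,o_H)$ has return $u(\tau)=\frac1H\sum_h r_h$. Policies may be randomized and history-dependent. For a policy $\pi$, let $P^\pi$ be the law of its trajectory, $V^\pi$ its expected return, and $\mu_P^\pi(e)$ the probability that it visits $e$. Its **suboptimality** is $V^*-V^\pi$, where $V^*=\max_{\pi'}V^{\pi'}$.

Stage $t$ has three steps.

1) The algorithm chooses a number $n_t$ of episodes and a policy for each. The episodes are run independently.
2) The adversary, which knows $P$ and the algorithm, sees all policies and trajectories. It replaces at most $\lfloor\epsilon n_t\rfloor$ trajectories by arbitrary ones.
3) The algorithm receives the resulting trajectories.

After its last stage, the algorithm returns a policy. Unlike [1], we do not require anything to be eliminated in a stage.

For kernels $P$ and $Q$, write $\Delta^\pi(P,Q)$ for the total variation distance between $P^\pi$ and $Q^\pi$. Coupling the two processes until they first differ gives

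$$\Delta^\pi(P,Q)\le\sum_e\mu_P^\pi(e)\,\mathrm{TV}(P_e,Q_e).\tag{1}$$

If $\Delta^\pi(P,\hat P)\le\eta$ for every $\pi$, then an optimal policy of $\hat P$ has suboptimality at most $2\eta$.

### B. Assumptions

1) **Known Corruption Level:** The algorithm knows $\epsilon\in(0,1/4]$. We remove this assumption at the end of Section IV.
2) **Large Stages:** The lower bound assumes a minimum stage size, which is stated in Theorem 1. Some such condition is necessary, since a stage with fewer than $1/\epsilon$ episodes cannot be corrupted at all. Our algorithms remain correct if their stages are enlarged.

We assume no gaps, simulator or exploratory initial distribution. We use the following Chernoff bound [21]. If $X$ is a sum of independent $[0,1]$-valued variables, then

$$\Pr[X\ge y]\le2^{-y}\quad\text{for all }y\ge6\,\mathbb EX.\tag{2}$$

### C. A Naïve Policy Identification Algorithm

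A Huber adversary marks each episode independently with probability $\epsilon$, independently of its trajectory. It may then rewrite the marked episodes with full knowledge. Such an adversary can make a rare trajectory appear common, but it cannot erase one. Observed frequencies therefore give upper bounds on true probabilities, and optimism works.

Let $T=(2SA)^H$ be the number of trajectories and let $\xi=\epsilon/T$. For a deterministic policy $\pi$, let $\mathcal T(\pi)$ be the set of trajectories whose actions agree with $\pi$.

**Algorithm 1** Naïve Policy Identification

1) Set $U(\tau)=1$ for every trajectory $\tau$.
2) Repeat:
   - a) Choose a deterministic policy $\pi$ maximizing $\sum_{\tau\in\mathcal T(\pi)}U(\tau)u(\tau)$.
   - b) Run $\pi$ for one stage. Let $q(\tau)$ be the reported frequency of $\tau$, and let $U'(\tau)=(q(\tau)+\xi)/(1-\epsilon)$.
   - c) If $U\le U'+\xi$ on $\mathcal T(\pi)$, return $\pi$. Otherwise replace $U$ by $\min\{U,U'\}$ on $\mathcal T(\pi)$.

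**Proposition 1.** *Against a Huber adversary, Algorithm 1 uses $\mathrm{poly}((2SA)^H,1/\epsilon,\log(1/\delta))$ episodes and has suboptimality at most $7\epsilon$ with probability at least $1-\delta$.*

The proof is in Appendix A. For constant $H$, the number of episodes is polynomial. A strongly-adaptive adversary can erase rare trajectories, and the next section shows that no algorithm has such a guarantee against it.

## III. Impossibility Results

The hard MDP has $m$ rare contexts, each with one secret rewarding option among about $d/m$. A policy that does not know the secrets guesses about $m^2/d$ of them. Over $R$ stages, no stage guesses more than $O(m^2/d+\log R)$. If each context has probability of order $\epsilon/\log R$ and $m\approx\sqrt{d\log R}$, the adversary can erase every success. We first embed this structure in an MDP.

**Lemma 1.** *Let $S\ge4$, $A\ge2$ and $H\ge4\lceil\log_AS\rceil+4$. Let $1\le m\le(S-3)\lfloor H/8\rfloor$ be an integer and $0<p\le1/m$. There are an integer $K\ge\max\{2,d/(256m)\}$ and kernels $P_0$ and $(P_\theta)_{\theta\in[K]^m}$ with the following properties.*

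1) *Whatever the policy, an episode enters at most one of $m$ contexts, and enters each with probability $p$.*
2) *Each context has $K$ pairs, called its options. An episode in the context uses at most one option. A single policy can use any prescribed option in every context.*
3) *Under $P_0$ every return is zero. The kernel $P_\theta$ differs from $P_0$ only at option $\theta_x$ of each context $x$. Under $P_\theta$, an episode that uses such an option **wins** and has return $v=\lfloor H/2\rfloor/H$. All other episodes have return zero.*

The proof is in Appendix B.

**Theorem 1.** *Let $S\ge4$, $A\ge2$, $H\ge4\lceil\log_AS\rceil+4$ and $L\ge1$. Consider any algorithm that uses at most $2^L$ stages, each with at least $4L/\epsilon$ episodes. There are an MDP and a strongly-adaptive adversary for which its expected suboptimality is at least*

$$c\cdot\min\{1,\epsilon\rho(L)\},$$

*where $c>0$ is an absolute constant.*

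*Proof.* Apply Lemma 1 with

$$m=\min\left\{(S-3)\lfloor H/8\rfloor,\ \lceil\sqrt{dL}\,\rceil\right\},\qquad p=\min\left\{\frac1m,\ \frac{\epsilon}{2^{16}L}\right\}.$$

Since $(S-3)\lfloor H/8\rfloor\ge SH/64$, we have $L\rho(L)/64\le m\le2\sqrt{dL}$. Hence

$$m/K\le256m^2/d\le2^{10}L,\qquad mp\ge\min\{1,2^{-22}\epsilon\rho(L)\}.\tag{3}$$

Draw $\theta$ uniformly from $[K]^m$. On $P_\theta$, the adversary keeps each winning trajectory up to the winning action and redraws the remainder from $P_0$, using that episode's policy. If a stage has too many wins for its budget, it does nothing in that stage.

Define the *null run* to be the execution of the algorithm on $P_0$ without corruption. It is independent of $\theta$. We can couple it with the real run so that the algorithm sees the same data in both, until a stage in which more than $\epsilon n_t$ null episodes use a secret option. We bound the probability that such a stage exists.

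Condition on the null run up to the choice of policies in stage $t$. Let $w_t(x,i)$ be the probability of using option $i$ given context $x$, averaged over the episodes of that stage. Then $\sum_iw_t(x,i)\le1$ for each $x$. Thus

$$W_t=\sum_xw_t(x,\theta_x)$$

is a sum of independent $[0,1]$-valued variables with mean at most $m/K$. By (2) and (3), $W_t\le2^{13}L$ except with probability $2^{-4L}$.

Now condition also on a value of $\theta$ with $W_t\le2^{13}L$. The episodes of the stage are independent, and the expected number that use a secret option is $n_tpW_t\le\epsilon n_t/8$. By (2), this number exceeds $\epsilon n_t$ with probability at most $2^{-\epsilon n_t}\le2^{-4L}$. Summing over stages, the coupling fails with probability at most $2\cdot2^L\cdot2^{-4L}\le1/4$.

Define $W$ in the same way for the policy returned by the null run. Its suboptimality in $P_\theta$ is $vp(m-W)$, where $0\le W\le m$ and $\mathbb EW\le m/K\le m/2$. The expected suboptimality of the real run is therefore at least

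$$vp\,(m/2-m/4)\ge mp/12.$$

Some fixed $\theta$ attains this bound, and (3) completes the proof. □

Taking $L=\epsilon S$ separates the two adversaries exponentially.

**Corollary 1.** *Let $A=S\ge8/\epsilon$ and $H=8$. Against a Huber adversary, $\mathrm{poly}(S,\log(1/\delta))$ episodes suffice for suboptimality $7\epsilon$ with probability $1-\delta$. Against a strongly-adaptive adversary, every algorithm with at most $2^{\epsilon S}$ stages, each of at least $4S$ episodes, has worst-case expected suboptimality at least $c$.*

The minimum stage size serves only to turn a probability into a count. Suppose instead that the adversary is malicious: it may alter each episode after seeing it, provided that it does so with probability at most $\epsilon$ given the past and the policy. Theorem 1 then holds for every algorithm that uses at most $2^L$ *episodes*. To see this, treat each episode as a stage and erase its win whenever $pW_t\le\epsilon$.

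## IV. Robust Policy Identification Algorithms

Both of our algorithms maintain a candidate kernel $\hat P$. They compute a small set of test policies from $\hat P$ and give each test its own stage. If the reports agree with $\hat P$, then $\hat P$ is accurate for all policies. Otherwise the disagreement is used to improve it. The tests come from the following lemma, in which inequalities between vectors are coordinatewise.

**Lemma 2.** *Let $X\subset\mathbb R^m_{\ge0}$ be a finite nonempty set whose points have at most $N$ nonzero coordinates, and let $1\le L\le N\le m$ be integers. There is a set $W\subset\mathrm{conv}(X)$ of at most $(2m)^{2L}$ points such that every $x\in X$ satisfies*

$$x\le\sum_{y\in W}\alpha_yy\quad\text{for some }\alpha\ge0\text{ with }\sum_y\alpha_y\le6\min\{\sqrt{m/L},\,N/L\}.$$

*For $L=1$, a set of $m+1$ points suffices. It can be computed with $O(m\log(2m))$ linear maximizations over $X$.*

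The proof is in Appendix C.

### A. A Simple Algorithm

For the reports of one stage, let $q(e,o)$ be the fraction of trajectories that visit $e$ and have outcome $o$ there. Let $q(e)=\sum_oq(e,o)$. The loss of a kernel $Q$ on this stage is the convex function

$$\ell(Q)=\sum_{e,o}|q(e,o)-q(e)Q_e(o)|.$$

**Algorithm 2** Polynomial-Time Policy Identification

1) Let $\hat P$ be the uniform kernel.
2) Repeat for at most $1+4S^2A/\epsilon^2$ passes:
   - a) For each $h$, apply Lemma 2 with $L=1$ to the vectors $(\mu^\pi_{\hat P}(h,s,a))_{s,a}$ of the deterministic Markov policies. Let $\Pi_h$ consist of the mixtures of policies that realize the points of $W$.
   - b) Run each policy in $\bigcup_h\Pi_h$ in its own stage.
   - c) If $\ell(\hat P)\le7\epsilon H$ in all these stages, go to step 3.
   - d) Otherwise take a subgradient $g$ at $\hat P$ of a loss that exceeds $7\epsilon H$. Replace $\hat P$ by the Euclidean projection of $\hat P-\frac{\epsilon}{2S}g$ onto the set of kernels.
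3) Return $\hat P$ and an optimal policy of $\hat P$.

**Theorem 2.** *For all $S$, $A$ and $H$, Algorithm 2 uses $\mathrm{poly}(d,1/\epsilon,\log(1/\delta))$ episodes and arithmetic operations. Against any strongly-adaptive adversary, with probability at least $1-\delta$, its suboptimality is $O(\epsilon H^2\min\{\sqrt{SA},S\})$.*

*Proof.* A pass has at most $H(SA+1)$ stages. The linear maximizations in Lemma 2 are done by backward induction.

In a stage that runs $\pi$, let $q^*(e,o)=\mu_P^\pi(e)P_e(o)$. With polynomially many episodes per stage, the following holds with probability $1-\delta$: in every stage and at every step $h$, the uncorrupted frequencies are within $\epsilon$ of $q^*$ in $\ell_1$ norm. Corruption adds at most $2\epsilon$ per step, so $\|q-q^*\|_1\le3\epsilon H$. Hence, for every kernel $Q$,

$$\Big|\ell(Q)-2\sum_e\mu_P^\pi(e)\,\mathrm{TV}(P_e,Q_e)\Big|\le6\epsilon H.\tag{4}$$

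In particular, $\ell(P)\le6\epsilon H$.

In step (d), convexity gives $\langle g,\hat P-P\rangle\ge\ell(\hat P)-\ell(P)>\epsilon H$. Also $|g(e,o)|\le q(e)$, so $\|g\|_2^2\le2SH$. The update therefore decreases $\|\hat P-P\|_2^2$ by more than $\epsilon^2H/(2S)$. This quantity starts at no more than $2d$, so the algorithm exits through step (c).

Let $\gamma_e=\mathrm{TV}(P_e,\hat P_e)$ at termination. For $\pi\in\Pi_h$, (4) gives $\sum_e\mu_P^\pi(e)\gamma_e\le6.5\epsilon H$. By (1), the same bound holds for $\Delta^\pi(P,\hat P)$. Since $0\le\gamma_e\le1$, it follows that

$$\sum_{e\text{ at step }h}\mu^\pi_{\hat P}(e)\gamma_e\le13\epsilon H.$$

Lemma 2, with $m=SA$ and $N=S$, extends this bound to all deterministic Markov policies at the cost of a factor $6\min\{\sqrt{SA},S\}$. Those policies maximize the left side, so the bound holds for every policy. Sum over $h$ and apply (1) with $\hat P$ as the first kernel. □

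### B. A Robust Elimination Algorithm

Algorithm 2 charges a corrupted trajectory at every step. To charge it only once, we cap the total cost of each trajectory. For a cost $f$ that assigns a nonnegative number to each pair, define

$$F_P^\pi(f)=\mathbb E_{P^\pi}\min\Big\{1,\sum_hf(e_h)\Big\}.$$

Let $\psi(t)=t^2$ for $|t|\le1$ and $\psi(t)=2|t|-1$ otherwise. Call a kernel **positive** if all its entries are positive. For a positive kernel $P$, a kernel $Q$ and a scale $\lambda\in(0,1]$, define

$$D_\lambda^{P,Q}(e)=\sum_oP_e(o)\,\psi\!\left(\frac{Q_e(o)/P_e(o)-1}{\lambda}\right),\qquad G_\lambda^\pi(P,Q)=F_P^\pi\big(D_\lambda^{P,Q}\big).$$

Let $\Lambda=\{2^{-j}:0\le j\le\lceil\log_2(1/\epsilon)\rceil\}$ and $k=1+\lceil\log_2(H/\epsilon)\rceil$. In the next three lemmas, $P$ denotes an arbitrary kernel with the stated properties. The first shows that capped costs capture total variation with no dependence on $H$.

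**Lemma 3.** *For every positive kernel $P$, kernel $Q$ and policy $\pi$:*

*(a) $\lambda G_\lambda^\pi(P,Q)\le20\,\Delta^\pi(P,Q)$ for every $\lambda\in(0,1]$;*

*(b) $\Delta^\pi(P,Q)\le9\epsilon+18\sum_{\lambda\in\Lambda}\lambda G_\lambda^\pi(P,Q)$.*

The second gives one set of tests that works for every cost.

**Lemma 4.** *For every kernel $P$ and integer $1\le L\le SH$, there is a set $\Pi(P)$ of at most $(2dk)^{2L}$ policies such that, for every cost $f$ and policy $\pi$,*

$$F_P^\pi(f)\le24\sqrt k\,\rho(L)\max_{\pi'\in\Pi(P)}F_P^{\pi'}(f)+\epsilon.$$

Capped costs are not convex, so we replace gradient steps by elimination. This requires a single kernel that represents a set $\mathcal V$ of positive kernels. Let $z_e(o)$ be a median of the values $Q_e(o)$ over $Q\in\mathcal V$, and let $z_e=\sum_oz_e(o)$. The **median kernel** of $\mathcal V$ has entries $z_e(o)/z_e$. It is positive.

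**Lemma 5.** *Let $\hat P$ be the median kernel of a finite nonempty set $\mathcal V$ of positive kernels. For every positive kernel $P$, policy $\pi$ and $\lambda\in(0,1]$,*

$$G_\lambda^\pi(P,\hat P)\le\frac{32}{|\mathcal V|}\sum_{Q\in\mathcal V}G_\lambda^\pi(P,Q).$$

These lemmas are proved in Appendices D, E and F.

Let $\Gamma=\lceil2SH/\epsilon\rceil$, and let $\mathcal V_0$ be the set of kernels whose entries are positive multiples of $1/\Gamma$. Then $\ln|\mathcal V_0|\le2Sd\ln\Gamma$. For a policy $\pi$, let $\mathcal E_\pi$ consist of the sets $\{\tau:Q^\pi(\tau)>Q'^\pi(\tau)\}$ for $Q,Q'\in\mathcal V_0$.

**Algorithm 3** Robust Policy Identification

**Input:** $\epsilon$, $\delta$ and an integer $1\le L\le SH$.

1) Set $\mathcal V=\mathcal V_0$.
2) Repeat:
   - a) Let $\hat P$ be the median kernel of $\mathcal V$.
   - b) Run each $\pi\in\Pi(\hat P)$ in its own stage. Let $q_\pi$ be the empirical distribution of the reported trajectories.
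   - c) Mark each $Q\in\mathcal V$ for which $|Q^\pi(E)-q_\pi(E)|>3\epsilon$ for some $\pi\in\Pi(\hat P)$ and $E\in\mathcal E_\pi$.
   - d) If at most $\epsilon|\mathcal V|$ kernels are marked, or if all are marked, return $\hat P$ and an optimal policy of $\hat P$.
   - e) Remove the marked kernels from $\mathcal V$.

**Theorem 3.** *For all $S$, $A$ and $H$, Algorithm 3 uses at most $(d/\epsilon)^{O(L)}$ stages, each of $\mathrm{poly}(d,1/\epsilon,\log(1/\delta))$ episodes. Against any strongly-adaptive adversary, with probability at least $1-\delta$,*

$$\sup_\pi\Delta^\pi(P,\hat P)=O\Big(\epsilon\,\rho(L)\,\log^2(1/\epsilon)\sqrt{\log(H/\epsilon)}\Big).$$

*The suboptimality of the returned policy satisfies the same bound.*

*Proof.* Every pass except the last multiplies $|\mathcal V|$ by at most $1-\epsilon$ and leaves $\mathcal V$ nonempty. There are therefore at most $1+\epsilon^{-1}\ln|\mathcal V_0|$ passes. By Lemma 4, the number of stages is at most a bound $R=(d/\epsilon)^{O(L)}$.

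Use $O(\epsilon^{-2}\log(R|\mathcal V_0|/\delta))$ episodes per stage. By Hoeffding's inequality and a union bound, with probability $1-\delta$ the uncorrupted frequency of every $E\in\mathcal E_\pi$ is within $\epsilon$ of $P^\pi(E)$ in every stage. Assume this event.

Some $P^\circ\in\mathcal V_0$ is close to the truth. For each $e$, give outcome $o$ the integer weight $\lfloor(\Gamma-2S)P_e(o)\rfloor+1$. These weights sum to at most $\Gamma$. Add the remainder to any outcome and divide by $\Gamma$. Then $\mathrm{TV}(P_e,P^\circ_e)\le2S/\Gamma\le\epsilon/H$, so (1) gives $\Delta^\pi(P,P^\circ)\le\epsilon$ for every $\pi$.

Sampling, corruption and rounding each contribute at most $\epsilon$ to $|q_\pi(E)-(P^\circ)^\pi(E)|$. Hence $P^\circ$ is never marked. If $Q$ is unmarked, the set $E$ associated with $Q$ and $P^\circ$ shows that $\Delta^\pi(P^\circ,Q)\le6\epsilon$ for all $\pi\in\Pi(\hat P)$. In the last pass at most an $\epsilon$-fraction of $\mathcal V$ is marked, so

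$$\frac1{|\mathcal V|}\sum_{Q\in\mathcal V}\Delta^\pi(P^\circ,Q)\le7\epsilon\qquad\text{for all }\pi\in\Pi(\hat P).$$

By Lemma 3(a) and Lemma 5, $\lambda G_\lambda^\pi(P^\circ,\hat P)=O(\epsilon)$ for these policies and all $\lambda\in\Lambda$. Lemma 3(b) then gives

$$\Delta^\pi(P^\circ,\hat P)=O(\epsilon|\Lambda|)\qquad\text{for all }\pi\in\Pi(\hat P).$$

We now exchange the roles of the two kernels. By Lemma 3(a), $\lambda G_\lambda^\pi(\hat P,P^\circ)=O(\epsilon|\Lambda|)$ for all $\pi\in\Pi(\hat P)$. This quantity is a capped cost under $\hat P$, the kernel for which the tests were designed. Apply Lemma 4 with $f=D_\lambda^{\hat P,P^\circ}$. Since $\rho(L)\ge1$, we obtain

$$\lambda G_\lambda^\pi(\hat P,P^\circ)=O\big(\epsilon|\Lambda|\sqrt k\,\rho(L)\big)\qquad\text{for every policy }\pi.$$

A second use of Lemma 3(b) gives $\Delta^\pi(\hat P,P^\circ)=O(\epsilon|\Lambda|^2\sqrt k\,\rho(L))$ for every $\pi$. Adding $\Delta^\pi(P,P^\circ)\le\epsilon$ completes the proof. □

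Combining the two bounds gives our main result.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds. Let $\epsilon\in(0,1/4]$, $S\ge4$, $A\ge2$, $H\ge4\lceil\log_AS\rceil+4$ and $(d/\epsilon)^C\le R\le2^{SH}$. Among algorithms that use at most $R$ stages, each of at least $4SH/\epsilon$ episodes, the smallest worst-case expected suboptimality is*

$$\min\left\{1,\ \epsilon\sqrt{\frac{SAH}{\log R}},\ \frac{\epsilon SH}{\log R}\right\},$$

*up to a factor polylogarithmic in $d/\epsilon$. It is attained with $\mathrm{poly}(d/\epsilon)$ episodes per stage.*

*Proof.* For the lower bound, apply Theorem 1 with $L=\log_2R\le SH$. For the upper bound, choose $C\ge1$ so that Algorithm 3 uses at most $(d/\epsilon)^{CL}$ stages. Run it with $\delta=\epsilon$ and

$$L=\left\lfloor\frac{\log_2R}{C\log_2(d/\epsilon)}\right\rfloor\ge1.$$

Then $\rho(L)=O(\log(d/\epsilon))\cdot\rho(\log_2R)$, and Theorem 3 applies. □

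The algorithm need not know $\epsilon$ in order to find a policy. Given a target $\eta\le1/4$, run Algorithm 3 with each guess $2^{-j}$ for $2\le j\le\lceil\log_2(1/\eta)\rceil$. Evaluate each resulting policy in its own stage and return the one with the best reported mean. One guess lies between $\epsilon$ and $2\max\{\epsilon,\eta\}$, and each evaluation has error at most $\epsilon+\eta$ with high probability. The suboptimality is therefore $\max\{\epsilon,\eta\}\,\rho(L)$ up to logarithmic factors, using $(d/\eta)^{O(L)}$ stages.

## V. Discussion and Conclusions

*a) Future Work:* Algorithm 3 enumerates exponentially many kernels, while Algorithm 2 loses a polynomial factor in $H$. We do not know whether the optimal dependence on $H$ can be achieved in polynomial time. Theorem 4 also leaves a polylogarithmic gap. It does not determine the error for fewer than $(d/\epsilon)^C$ stages or for horizons shorter than $4\lceil\log_AS\rceil+4$.

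*b) Contributions:* We determined the tradeoff between accuracy and the number of large stages for tabular MDPs under a strongly-adaptive adversary, within the range of Theorem 4. With polynomially many stages, the corruption level is amplified by $\min\{\sqrt{SAH},SH\}$, up to logarithmic factors. Removing this amplification can take exponentially many stages, even at horizons where a Huber adversary causes only $O(\epsilon)$ error with polynomially many episodes.

## Appendix A: Proof of Proposition 1

*Proof.* Every stage except the last lowers some $U(\tau)\in[0,1]$ by more than $\xi$. There are thus at most $T/\xi+1$ stages.

Let $p(\tau)=\prod_hP_{e_h}(o_h)$. Use $O(\xi^{-2}\log(T/(\epsilon\delta)))$ episodes per stage. With probability $1-\delta$, two facts hold in every stage. At most a $2\epsilon$-fraction of the episodes is marked. For each $\tau\in\mathcal T(\pi)$, the fraction of episodes that are unmarked and equal to $\tau$ is within $\xi$ of $(1-\epsilon)p(\tau)$.

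The second fact gives $U'\ge p$ on $\mathcal T(\pi)$, so $U\ge p$ throughout. For the returned policy, with sums over $\mathcal T(\pi)$, we have $\sum qu\le(1-\epsilon)V^\pi+T\xi+2\epsilon$. Therefore

$$V^*\le\sum Uu\le\frac{\sum qu+T\xi}{1-\epsilon}+T\xi\le V^\pi+\frac{4\epsilon}{1-\epsilon}+\epsilon\le V^\pi+7\epsilon.\qquad\square$$

## Appendix B: Proof of Lemma 1

*Proof.* Reserve three states: a waiting state, which is initial, and absorbing winning and losing states. The winning state pays $1$ in each of the last $\lfloor H/2\rfloor$ steps. There are no other rewards.

Let $S'=S-3$, $H'=\lfloor H/4\rfloor\ge2$ and $b=\lceil\log_AS\rceil$. Steps $b+2,\dots,b+1+H'$ form the *active period*, which ends by step $H/2$. Each context receives $w$ states for $l$ consecutive steps of this period.

- If $m\le S'$, take $w=\lfloor S'/m\rfloor$ and $l=H'$. Contexts are entered at step $2$. During steps $2,\dots,b+1$, a tree of depth $b$ lets the policy select any of the context's $w$ states. The tree needs at most $w$ states at each step.
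- If $m>S'$, let $j=\lceil m/S'\rceil\le H'/2$, and take $w=1$ and $l=\lfloor H'/j\rfloor$. Each state hosts up to $j$ contexts in disjoint intervals. A context is entered at the start of its interval.

In both cases $l\ge2$ and $wl\ge S'H'/(4m)$. The waiting state ignores the action. Its transition probabilities are chosen so that each context is entered with overall probability $p$, which is possible because $mp\le1$.

During a context's interval, action $1$ keeps the current state, or moves to the losing state if the interval is ending. Every other action is an option. Under $P_0$ all options lead to the losing state. Under $P_\theta$, option $\theta_x$ of context $x$ leads to the winning state instead. All unspecified transitions lead to the losing state.

Each context has $K=wl(A-1)\ge2$ options. Since $S'\ge S/4$, $H'\ge H/8$ and $A-1\ge A/2$, we have $K\ge d/(256m)$. □

## Appendix C: Proof of Lemma 2

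*Proof.* Ignore coordinates that vanish on all of $X$. For each other coordinate $i$, let $v^i\in X$ maximize that coordinate, and let $u_i>0$ be the maximum.

We first find $w\in\mathrm{conv}(X)$ such that

$$\sum_ix_i/w_i\le2m\quad\text{for all }x\in X.\tag{5}$$

Start from the average of the $v^i$, so that $w_i\ge u_i/m$. While some $x$ violates (5), replace $w$ by $(1-\gamma)w+\gamma x$, where $\gamma=1/(4m)$. This multiplies $\prod_iw_i$ by at least

$$(1-\gamma)^m\Big(1+\gamma\sum_ix_i/w_i\Big)\ge\frac34\cdot\frac32=\frac98.$$

The product never exceeds $\prod_iu_i$, so there are $O(m\log m)$ updates.

Put $w$ and all the $v^i$ in $W$. Next, for each nonempty set $E$ of at most $L$ coordinates, group the points of $X$ by the integer vector $(\lfloor Lx_i/u_i\rfloor)_{i\in E}$. Add one representative of each group to $W$. Then

$$|W|\le1+m+m^L(L+1)^L\le(2m)^{2L}.$$

If $y$ represents the group of $x$, then $x\le y+\frac1L\sum_{i\in E}v^i$ on the coordinates in $E$. Thus any $L$ coordinates of $x$ can be dominated with total weight at most $2$.

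Splitting the support of $x$ into sets of size at most $L$ gives total weight $2\lceil N/L\rceil\le4N/L$.

Alternatively, let $t=2\sqrt{m/L}$. By (5), at most $\sqrt{mL}$ coordinates have $x_i>tw_i$. These can be dominated with weight $2\lceil\sqrt{m/L}\,\rceil\le4\sqrt{m/L}$, and $tw$ dominates the others. The total weight is at most $6\sqrt{m/L}$.

For $L=1$ the representatives are unnecessary, since $v^i$ dominates coordinate $i$. □

## Appendix D: Proof of Lemma 3

*Proof.* The function $\psi$ is even and convex. It satisfies $\psi(2t)\le4\psi(t)$ and

$$\min\{|t|,t^2\}\le\psi(t)\le2|t|,\qquad|t|\le(\psi(t)+1)/2.$$

Let $\beta(y,t)=\psi(y+t)-\psi(y)-\psi'(y)t\ge0$. We have $\psi''=2$ on $(-1,1)$ and $\psi''=0$ outside $[-1,1]$, and $|\psi'|\le2$. Integrating gives

$$\beta(y,t)\ge\tfrac14\psi(2t)\ \text{ if }|y|\le\tfrac12,\qquad\beta(y,t)\le\min\{t^2,4|t|\}\le4\psi(t)\ \text{ for all }y.\tag{6}$$

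All expectations below are under $P^\pi$. Abbreviate $\Delta=\Delta^\pi(P,Q)$, $D_\lambda=D_\lambda^{P,Q}$ and $G_\lambda=G_\lambda^\pi(P,Q)$. Define

$$X_h=\frac{Q_{e_h}(o_h)}{P_{e_h}(o_h)}-1,\qquad Z_h=\prod_{i\le h}(1+X_i).$$

Given the history through $e_h$, the variable $X_h$ has mean zero and $\psi(X_h/\lambda)$ has mean $D_\lambda(e_h)$. So $Z$ is a martingale. Since $Z_H$ is the likelihood ratio of $Q^\pi$ to $P^\pi$,

$$\mathbb E|Z_H-1|=2\Delta,\qquad\mathbb E(1-Z_H)_+=\Delta.$$

**Part (a).** Let $Y_h=(Z_h-1)/\lambda$, whose increments are $Z_{h-1}X_h/\lambda$. If $|Y_{h-1}|\le1/2$, then $Z_{h-1}\ge1/2$. By (6), the conditional expected increase of $\psi(Y)$ at step $h$ is then at least $D_\lambda(e_h)/4$. Otherwise it is at least zero. Hence

$$\mathbb E\sum_h\mathbf 1\{|Y_{h-1}|\le\tfrac12\}D_\lambda(e_h)\le4\,\mathbb E\psi(Y_H)\le8\,\mathbb E|Y_H|.$$

Doob's inequality gives $\Pr[\max_h|Y_h|>1/2]\le2\,\mathbb E|Y_H|$. Adding the two bounds gives $G_\lambda\le10\,\mathbb E|Y_H|=20\Delta/\lambda$.

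**Part (b).** Let $\sigma_h$ be the smallest $\lambda\in\Lambda$ with $\sum_{i\le h}D_\lambda(e_i)\le1$, or $\infty$ if there is none. It is determined before $o_h$ is drawn. For $\lambda\in\Lambda$, define the martingale

$$Z_h^\lambda=\prod_{i\le h}\big(1+X_i\mathbf 1\{\sigma_i=\lambda\}\big).$$

The event $\sum_hD_1(e_h)>1$ has probability at most $G_1$. Outside it, every $\sigma_h$ is finite and $Z_H=\prod_\lambda Z_H^\lambda$. For nonnegative numbers $a_i$ we have $(1-\prod a_i)_+\le\sum(1-a_i)_+$. Therefore

$$\Delta\le G_1+\sum_{\lambda\in\Lambda}\mathbb E(1-Z_H^\lambda)_+.\tag{7}$$

Fix $\lambda$, and let $B_\lambda$ be the event that $\sigma_h=\lambda$ for some $h$. Let $\tilde Z$ be $Z^\lambda$ stopped when it first exceeds $2$, and let $\tilde Y=(\tilde Z-1)/\lambda$. Then $(1-Z_H^\lambda)_+\le\lambda|\tilde Y_H|$. Indeed, if the process is stopped the right side exceeds $1$, and otherwise $\tilde Z_H=Z^\lambda_H$.

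The increments of $\tilde Y$ are at most $2|X_h|\mathbf 1\{\sigma_h=\lambda\}/\lambda$ in absolute value. By (6),

$$\mathbb E\psi(\tilde Y_H)\le16\,\mathbb E\sum_h\mathbf 1\{\sigma_h=\lambda\}D_\lambda(e_h)\le16\Pr[B_\lambda].$$

The last inequality follows from the definition of $\sigma_h$ at the last step with $\sigma_h=\lambda$. Since $\tilde Y_H=0$ outside $B_\lambda$, we obtain

$$\mathbb E|\tilde Y_H|\le\tfrac12\big(\mathbb E\psi(\tilde Y_H)+\Pr[B_\lambda]\big)\le9\Pr[B_\lambda].$$

The smallest scale therefore contributes at most $9\epsilon$ to (7). For any other scale, $B_\lambda$ implies $\sum_hD_{\lambda/2}(e_h)>1$, so $\Pr[B_\lambda]\le G_{\lambda/2}$. That scale contributes at most $9\lambda G_{\lambda/2}=18(\lambda/2)G_{\lambda/2}$. Substituting in (7) proves (b). □

## Appendix E: Proof of Lemma 4

*Proof.* Call $1,\frac12,\dots,2^{-(k-1)}$ the *levels*. The smallest is at most $\epsilon/H$. A *stopping rule* $\kappa$ assigns a level or zero to each pair. We run a policy in $P$ and, at each step $h$, stop with probability $\kappa(e_h)$ using an independent coin. These coins appear only in the analysis.

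For a deterministic Markov policy $\pi$ and a rule $\kappa$, define a vector $x^{\pi,\kappa}$ with one coordinate for each pair and level. For each $e$ with $\kappa(e)>0$, its coordinate $(e,\kappa(e))$ is the probability that the first stop occurs at $e$. All other coordinates are zero. The vector has $dk$ coordinates, and at most $SH$ are nonzero because $\pi$ uses one action per state and step.

Apply Lemma 2 to the set of all these vectors. Each $y\in W$ is a convex combination of vectors $x^{\pi,\kappa}$. Let $\pi_y$ be the corresponding mixture of policies, and set $\Pi(P)=\{\pi_y:y\in W\}$.

Fix a cost $f$. Let $I$ be the set of coordinates $(e,a)$ whose level $a$ is at most $f(e)$, and write $x(I)$ for the sum of $x$ over $I$. Given a trajectory, the probability that the first stop occurs at a coordinate in $I$ is at most $\min\{1,\sum_hf(e_h)\}$. So $x^{\pi,\kappa}(I)\le F_P^\pi(f)$ for all $\pi$ and $\kappa$. By linearity,

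$$y(I)\le F_P^{\pi_y}(f)\quad\text{for all }y\in W.\tag{8}$$

Now let $\kappa(e)$ be the largest level not exceeding $f(e)$, or zero if there is none. Then $\min\{1,f(e)\}\le2\kappa(e)+\epsilon/H$. Along every trajectory,

$$\min\Big\{1,\sum_hf(e_h)\Big\}\le2\min\Big\{1,\sum_h\kappa(e_h)\Big\}+\epsilon\le4\Big(1-\prod_h(1-\kappa(e_h))\Big)+\epsilon.$$

The second inequality uses $1-e^{-t}\ge\frac12\min\{1,t\}$ for $t\ge0$. Thus, for every policy $\pi$, $F_P^\pi(f)$ is at most $\epsilon$ plus four times its probability of stopping.

By backward induction, some deterministic Markov policy $\pi^*$ maximizes the probability of stopping. The vector $x^{\pi^*,\kappa}$ is supported on $I$, so this maximum is $x^{\pi^*,\kappa}(I)$. By Lemma 2 and (8),

$$x^{\pi^*,\kappa}(I)\le6\min\{\sqrt{dk/L},\,SH/L\}\max_{y\in W}y(I)\le6\sqrt k\,\rho(L)\max_{\pi'\in\Pi(P)}F_P^{\pi'}(f).\qquad\square$$

## Appendix F: Proof of Lemma 5

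*Proof.* Define the cost of the unnormalized median by

$$f(e,o)=P_e(o)\,\psi\!\left(\frac{z_e(o)/P_e(o)-1}{\lambda}\right),\qquad f(e)=\sum_of(e,o).$$

**Step 1: comparison with $\mathcal V$.** Say that $Q$ is *far* at $(e,o)$ if $|Q_e(o)-P_e(o)|\ge|z_e(o)-P_e(o)|$. Since $z_e(o)$ is a median, at least half of $\mathcal V$ is far at each $(e,o)$. For such $Q$, the term of $D_\lambda^{P,Q}(e)$ indexed by $o$ is at least $f(e,o)$.

Fix a trajectory with $t=\sum_hf(e_h)>0$. For every $Q$,

$$\min\Big\{1,\sum_hD_\lambda^{P,Q}(e_h)\Big\}\ge\min\{1,1/t\}\sum_{h,o}f(e_h,o)\,\mathbf 1\{Q\text{ is far at }(e_h,o)\},$$

because the right side is at most $1$ and at most the sum on the left. The average of the right side over $\mathcal V$ is at least $\frac12\min\{1,t\}$. Taking expectations under $P^\pi$ gives

$$F_P^\pi(f)\le\frac2{|\mathcal V|}\sum_{Q\in\mathcal V}G_\lambda^\pi(P,Q).\tag{9}$$

**Step 2: normalization.** We show that $D_\lambda^{P,\hat P}(e)\le16f(e)$. Jensen's inequality gives $\psi((z_e-1)/\lambda)\le f(e)$.

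Suppose that $z_e\ge1/2$. Write

$$\frac{\hat P_e(o)}{P_e(o)}-1=\frac{(z_e(o)/P_e(o)-1)-(z_e-1)}{z_e}.$$

Convexity and $\psi(2t)\le4\psi(t)$ give $\psi(2(a-b))\le8\psi(a)+8\psi(b)$. Hence $D_\lambda^{P,\hat P}(e)\le8f(e)+8\psi((z_e-1)/\lambda)\le16f(e)$.

Suppose instead that $z_e<1/2$. Then $f(e)\ge\psi(1/(2\lambda))\ge1/(4\lambda)$, while

$$D_\lambda^{P,\hat P}(e)\le2\|\hat P_e-P_e\|_1/\lambda\le4/\lambda\le16f(e).$$

In both cases the claim holds, so $G_\lambda^\pi(P,\hat P)\le16F_P^\pi(f)$. Together with (9), this proves the lemma. □
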